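# On Optimal Caching and Model Multiplexing with Cache-Sized Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A response cache for a large language model holds $L$ items from an exponentially large space of queries. The known regret-optimal methods for learning what to keep maintain statistics on far more than $L$ queries, so the learner can outgrow the cache it manages. We show that this is unnecessary.

We give a caching algorithm with $L\,\mathrm{polylog}(T)$ words of memory. On every sequence of $T$ queries, it has regret $\tilde O(\sqrt{LT})$ against the best fixed cache. Tuned to a budget of $M\ge L$ insertions, it has regret $\tilde O(\sqrt{MT})$ against the best changing cache within that budget. These rates are optimal up to logarithms even with unlimited memory, and they do not depend on the number of distinct queries. They hold although merely naming a near-best cache in hindsight requires memory polynomial in $T$. For i.i.d. queries with random costs observed only on misses, we combine the algorithm with any low-regret multiplexer over $K$ models. Caching then adds $\tilde O(\sqrt{KLT})$ regret and $\tilde O(KL)$ words.

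## 1 Introduction

Serving a large language model is expensive. A server can reduce the expense by reusing stored responses and by sending each remaining query to the cheapest adequate model. Zhu et al. (2023) formulated the joint learning problem. For i.i.d. queries, they proved that Least Expected Cost (LEC) caching with a learned multiplexer has regret of order $\sqrt T$.

Their analysis is tabular: the learner keeps a frequency and a cost estimate for every query in the space $\mathcal Q$. This leaves three difficulties.

- **The size of the query space.** The regret bound grows with $|\mathcal Q|$, which is exponential in the prompt length.
- **The size of the learner.** The table grows with every new query, although a cache exists because storage is limited. Zhu et al. ask how the size of the predictors trades off against accuracy and data.
- **Changing demand.** Popularity drifts and queries come in bursts, so neither i.i.d. arrivals nor a fixed benchmark is adequate.

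For caching, we remove all three at once. Up to logarithms, there is no trade-off between memory and worst-case regret. The table compares guarantees against a fixed cache with one model, omitting logarithmic factors.

| | Queries and costs | Regret | Memory |
|---|---|---|---|
| Zhu et al. (2023) | i.i.d., random costs | $L^2\lvert\mathcal Q\rvert\sqrt T$ | $\lvert\mathcal Q\rvert$ |
| Yang et al. (2025) | i.i.d., random costs | $\sqrt{L\lvert\mathcal Q\rvert T}$ | $\lvert\mathcal Q\rvert$ |
| Paschos et al. (2019) | arbitrary, known costs | $\sqrt{LT}$ | $\lvert\mathcal Q\rvert$ |
| Peng and Rubinstein (2023), for $L=1$ | arbitrary, known costs | $\sqrt{\lvert\mathcal Q\rvert T}$ | $1$ |
| **Theorem 1** | arbitrary, known costs | $\sqrt{LT}$ | $L$ |
| **Theorem 3** | i.i.d., random costs | $\sqrt{LT}$ | $L$ |

Section 2 defines the problems. Section 3 treats caching alone and contains the main theorem. Section 4 adds multiplexing. The proofs are in the appendices.

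### 1.1 Related work

**Caching for language models.** Liu et al. (2025) and Yang et al. (2025) sharpen the tabular bounds, and the latter allow unequal sizes. Atalar et al. (2026) study semantic caching in a continuous query space. These learners keep statistics that grow with the number of queries or with a discretization of the space.

**No-regret caching.** Regret of order $\sqrt{LT}$ on arbitrary sequences is attainable and necessary (Paschos et al., 2019; Bhattacharjee et al., 2020). Later work controls switching (Mukhopadhyay and Sinha, 2021) and update time (Carra and Neglia, 2024). The state of these methods can grow polynomially in $\min(|\mathcal Q|,T)$. TinyLFU (Einziger et al., 2017) uses a small sketch but has no regret guarantee. LFU-Lite (Bura et al., 2021) uses few counters, with instance-dependent guarantees for i.i.d. queries.

**Learning with little memory.** Srinivas et al. (2022) began the study of prediction with $n$ experts in small space, and Peng and Zhang (2023) obtained sublinear space and regret on arbitrary sequences. The closest result to ours is that of Peng and Rubinstein (2023): regret $\tilde O(\sqrt{nT})$ in polylogarithmic space, which is optimal for general rewards. Braverman et al. (2026) extend this rate to intervals. With one expert per query, the bound is vacuous once $|\mathcal Q|\ge T$.

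We borrow two ideas from Peng and Zhang and from Peng and Rubinstein. A good expert sampled at a suitable time is never discarded, and a large pool contains experts that pieces of the others can replace. Our layered sampling scheme and its analysis remove the dependence on $n$ for sparse rewards and also pay for switching.

## 2 Formulation

As in Zhu et al. (2023), equivalent prompts are mapped to one key $q$ in a finite set $\mathcal Q$, and responses have unit size. The cache starts empty and satisfies

$$|\mathcal L_t|\le L,\qquad \mathcal L_{t+1}\subseteq\mathcal L_t\cup\{q_t\}.$$

Thus a response can enter only when its query arrives. Hits are free, and costs lie in $[0,1]$.

*Memory* counts everything stored other than the cached responses. A word has $O(\log(T|\mathcal Q|))$ bits. We write $\Lambda=\lceil\log_2T\rceil$ and use $C$ for universal constants. We may assume that $T$ exceeds a universal constant.

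### 2.1 Caching without model multiplexing

An arbitrary sequence $(q_t,c_t)_{t\le T}$ is fixed in advance. The learner pays $c_t$ if $q_t\notin\mathcal L_t$, and knows $c_t$ at the end of round $t$. If the cost is an unknown function of the query, feedback on misses is enough, because the cost can be stored with the response.

An *$M$-schedule* is a sequence of sets $\mathcal C_t$ of size at most $L$, with $\mathcal C_0=\emptyset$ and $\sum_t|\mathcal C_t\setminus\mathcal C_{t-1}|\le M$. It may know the future and prefetch for free. Define

$$\mathsf{Regret}_{\mathsf{cache}}(T,M)=\mathbb E\sum_t c_t\mathbf 1(q_t\notin\mathcal L_t)-\min_{M\text{-schedules}}\sum_t c_t\mathbf 1(q_t\notin\mathcal C_t).$$

Every fixed cache is an $L$-schedule.

### 2.2 Caching with model multiplexing

Queries are i.i.d. from an unknown distribution $P$. On a miss, the learner chooses a model $k_t\in[K]$ and observes a fresh random cost with unknown mean $c_{k_t}(q_t)$. On a hit it observes no cost. Put

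$$c^\star(q)=\min_kc_k(q),\qquad v(A)=\sum_{q\in A}P(q)c^\star(q),$$

and let $\mathcal L^\star$ maximize $v$ over sets of size at most $L$. The regret is

$$\mathsf{Regret}_{\mathsf{sel}}(T)=\mathbb E\sum_t c_{k_t}(q_t)\mathbf 1(q_t\notin\mathcal L_t)-T\,v(\mathcal Q\setminus\mathcal L^\star).$$

## 3 Optimal Caching without Model Multiplexing

### 3.1 Population setting

With known frequencies and costs, the best fixed cache holds the $L$ queries with the largest products of the two. This is LEC. It is natural to approximate the frequencies with a sketch, but on arbitrary sequences a small sketch cannot be accurate enough.

The reason is a standard reduction. Given $z\in\{0,1\}^n$, request each query $(i,z_i)$ exactly $\Delta$ times. Then, for one index $i$, request each of $(i,0)$ and $(i,1)$ another $\Delta$ times. Any query whose count is less than $\Delta$ below the maximum reveals $z_i$. Recovering an arbitrary bit with probability $2/3$ from a summary of $z$ requires $\Omega(n)$ bits (Kremer et al., 1999).

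Even for $L=1$, naming a cache within $\tilde O(\sqrt T)$ of the best therefore takes $\tilde\Omega(\sqrt T)$ bits. Our algorithm matches the best cache without identifying it.

### 3.2 Finite sample setting: Offline learning

**Proposition 1.** *Given $N\ge L$ i.i.d. query–cost pairs for one model, one pass with $O(L\log^8N)$ words produces a set $\hat{\mathcal L}$ of at most $L$ queries with*

$$\mathbb E[v(\mathcal L^\star)-v(\hat{\mathcal L})]\le C\sqrt{L/N}\,\log^3N.$$

This follows from the online theorem below; see Appendix B.

### 3.3 Finite sample setting: Online learning

**Theorem 1.** *Let $L\le M\le T$. Algorithm 2 uses $O(L\log^8T)$ words and, on every sequence, satisfies*

$$\mathsf{Regret}_{\mathsf{cache}}(T,M)\le C\sqrt{MT}\,\log^3T.$$

*Conversely, if $|\mathcal Q|\ge2L$, every algorithm has regret $\Omega(\sqrt{MT})$ on some sequence, whatever its memory.*

The proof is in Appendix B. The lower bound is a standard argument. The upper bound rests on an algorithm for a single cache slot, which we give in greater generality.

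**One slot.** Round $t$ reveals rewards $r_t:\mathcal Q\to[0,1]$, fixed in advance, of which at most $\sigma$ are nonzero. For caching, $\sigma=1$ and $r_t(q)=c_t\mathbf 1(q=q_t)$.

A *strategy* chooses a vector $x_t\ge0$ on $\mathcal Q$ with $\|x_t\|_1\le1$ before round $t$. Given a movement price $D$, its net gain is

$$\mathrm{gain}_t(x)=\langle x_t,r_t\rangle-D\|(x_{t+1}-x_t)_+\|_1 .$$

For an interval $J$ of rounds, write $r(q,J)=\sum_{t\in J}r_t(q)$. For any scalar sequence, write $m(J)=\sum_{t\in J}m_t$.

**Theorem 2.** *Let $1\le\sigma,D\le T$. Algorithm 1 plays a strategy $x$, supported on queries that have already had a positive reward, and reports scores $m_t\in[0,1]$ with the following properties.*

1. *In every round, $\mathrm{gain}_t(x)\ge m_t-T^{-3}$.*
2. *For every query $q$ and interval $I$, $\ \mathbb E[r(q,I)-m(I)]\le C\Lambda^2\sqrt{D\sigma|I|}$.*
3. *With probability at least $1-T^{-5}$, it never uses more than $C\Lambda^5$ words.*

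The proof is in Appendix A. Taking $\sigma=|\mathcal Q|=n$ recovers the rate of Peng and Rubinstein (2023).

The algorithm uses deterministic *mixers*, constructed in Lemma 1. A mixer combines a changing collection of strategies, each of which reports a score. If a strategy with scores $a_t$ is present throughout $J$, the mixer's scores satisfy

$$\sqrt{a(J)}\le\sqrt{m(J)}+\gamma,\qquad \gamma=24\sqrt{D\Lambda}.\tag{1}$$

A *trial* is a tuple $(u,q,j,s)$ such that $r_u(q)>0$, $0\le j\le\Lambda$, and $s$ is a multiple of $2^j$ in $[u,u+2^{j+2})$. It proposes to hold $q$ from round $s+1$ onward, with score $r_t(q)$ in round $t$. We call $s$ its start, and give it weight

$$\omega=r_u(q)/(\sigma2^j).$$

Its *checkpoints* are the times $\tau_i(s)$ for $i>j$, where $\tau_i(s)$ is the least multiple of $2^i$ that is at least $s+2^i$. Thus

$$2^i\le\tau_i(s)-s<2^{i+1}.\tag{2}$$

There are layers $\ell=1,\dots,\Lambda+1$. Layer $\ell$ samples trials at rate $\lambda_\ell=2^{\ell-\Lambda-1}$. Its mixer combines its active trials with the mixer of layer $\ell-1$ and reports scores $m^\ell_t$. Layer $0$ plays the zero vector, with score $0$. A trial *passes* checkpoint $\tau$ in layer $\ell$ if

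$$\sqrt{r(q,(s,\tau])}>\sqrt{m^{\ell-1}((s,\tau])}+\kappa_\ell,\qquad \kappa_\ell=1+\gamma\big(\sqrt{4\Lambda+1}+\ell\big).\tag{3}$$

> **Algorithm 1: One slot**
>
> In round $t$, play the vector of mixer $\Lambda+1$ and receive $r_t$. Then, for $\ell=1,\dots,\Lambda+1$:
>
> 1. Compute $m_t^\ell$.
> 2. Delete each active trial that has checkpoint $t$ and fails (3).
> 3. Store each trial with $u=t$ independently with probability $1-e^{-\lambda_\ell\omega}$.
> 4. Activate the stored trials with $s=t$, and update the mixer.
>
> Report $m_t=m_t^{\Lambda+1}$.

A trial survives only by beating the layer below, which samples at half the rate. Few trials can do so, and this bounds the memory. The judging layer is also independent of the samples it judges. This lets us show that a query with a lasting advantage is soon captured.

**Many slots.** Let $d$ be the least power of two with $d\ge4\Lambda$, and let $L'$ be the least power of two with $L'\ge L$. A $d$-wise independent hash $b(q)$ assigns queries to $L'$ buckets. We also draw $d$ independent hashes $z_1,\dots,z_d$ into $[d^2]$, each pairwise independent. This is two-level hashing in the manner of Fredman et al. (1984).

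Slot $a=(b,h,z)$ runs an independent copy of Algorithm 1, with $\sigma=1$ and $D=10\Lambda$. It sees only the requests with $b(q)=b$ and $z_h(q)=z$. Call its current vector $x_t^a$. We allocate capacity to the slots within the convex set

$$\mathcal Y=\Big\{y\ge0:\ \sum_ay(a)\le L,\quad \sum_h\max_z y(b,h,z)\le1\ \text{ for all }b\Big\}.$$

> **Algorithm 2: Caching with cache-sized memory**
>
> Set $y_1=0$ and $\eta=\sqrt{M/T}$. In round $t$:
>
> 1. Serve $q_t$ and pass $(q_t,c_t)$ to its $d$ slots. Let $g_t(a)$ be their scores, with $g_t(a)=0$ for all other slots.
> 2. Let $y_{t+1}$ be the Euclidean projection of $y_t+\eta g_t$ onto $\mathcal Y$.
> 3. Round $X_{t+1}=\sum_ay_{t+1}(a)x^a_{t+1}$ to a set $\mathcal S_{t+1}$ by Lemma 3.
> 4. Set $\mathcal L_{t+1}=(\mathcal L_t\cup\{q_t\})\cap\mathcal S_{t+1}$.
>
> If a slot would exceed $C\Lambda^5$ words, stop caching.

The theorem also gives sublinear regret when costs both vary arbitrarily and are hidden on hits.

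**Proposition 2.** *Suppose that $c_t$ is observed only when it is paid, and that the learner may call the model on a hit. Then regret $O(M^{1/3}T^{2/3}\log^3T)$ is attainable on every sequence with $O(L\log^8T)$ words.*

## 4 Optimal Caching and Model Multiplexing

### 4.1 Population setting

The optimal policy sends each miss to a model with mean cost $c^\star(q)$ and caches $\mathcal L^\star$ (Zhu et al., 2023). Call $c_{k_t}(q_t)-c^\star(q_t)$ the *excess* of a miss. Since $q_t$ is independent of $\mathcal L_t$,

$$\mathsf{Regret}_{\mathsf{sel}}(T)=\sum_t\mathbb E[v(\mathcal L^\star)-v(\mathcal L_t)]+\mathbb E[\text{total excess}].\tag{4}$$

### 4.2 Finite sample setting: Online learning

Choosing a model for an unseen query requires some structure. We allow any multiplexer $\mathsf{Mux}$ that uses $S_{\mathsf{mux}}$ words and has expected total excess at most $R_{\mathsf{mux}}$ on any adaptively chosen sequence of at most $4T$ queries.

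For one model, both quantities are zero. For costs that are linear in a bounded $p$-dimensional embedding, the algorithm of Abbasi-Yadkori et al. (2011) has $R_{\mathsf{mux}}=\tilde O(p\sqrt T)$ and $S_{\mathsf{mux}}=\tilde O(p^2)$.

We cannot feed censored costs directly to Algorithm 2, because its input would then depend on its own coins. We instead use it to discover candidates while the real cache follows a fixed target.

> **Algorithm 3: Joint caching and model multiplexing**
>
> Set $S_0=\emptyset$. For $e=0,1,\dots$, let $n=2^eL$.
>
> 1. **Discover, for $n$ rounds.** Keep and admit only queries in $S_e$, and send misses to $\mathsf{Mux}$. Simulate a fresh copy of Algorithm 2 with horizon $n$ and $M=L$. Give it the observed cost if $q_t\notin S_e$, and cost $0$ otherwise. Let $V_e$ be its cache at a uniformly random round.
> 2. **Select, for $n$ rounds.** Empty the cache. Run pessimistic LEC with a tabular multiplexer on $A_e=S_e\cup V_e$, as specified in Appendix C. Send all other queries to $\mathsf{Mux}$. Let $S_{e+1}$ be the cache at a uniformly random round.

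**Theorem 3.** *Let $K,L\le T$. Algorithm 3 uses $S_{\mathsf{mux}}+O(KL+L\log^8T)$ words, and*

$$\mathsf{Regret}_{\mathsf{sel}}(T)\le4R_{\mathsf{mux}}+C\sqrt{KLT}\,\log^3T.$$

The proof is in Appendix C. For $K=1$, this is the online caching problem of Zhu et al. (2023), with no added assumption.

## 5 Conclusions

Up to logarithms, learning what to cache takes no more memory than the keys of the cache itself, even on arbitrary sequences and against changing benchmarks. The results are theoretical, and we have not optimized the logarithmic factors. Several questions remain:

- Can the regret be of order $\sqrt T$ in this memory when arrivals are arbitrary and stochastic costs are hidden on hits? Proposition 2 gives only $T^{2/3}$.
- Do $O(L)$ words suffice?
- What is possible with unequal response sizes, or with queries that react to the contents of the cache?

# Appendix

## A Proof of Theorem 2

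### A.1 The mixer

The mixer uses multiple learning rates (Gaillard et al., 2014) and a weight floor (Herbster and Warmuth, 1998). Daniely and Mansour (2019) obtained interval regret with switching costs. We need a bound that scales with the reward of the interval rather than its length.

**Lemma 1.** *Suppose at most $T^3$ strategies are present in each round, each during an interval of rounds. Suppose each reports scores $a_t\in[0,1]$ and has gain at least $a_t-\xi$. There is a deterministic mixer, using $O(\Lambda)$ words per present strategy, that plays a convex combination of these strategies and the zero vector. Its scores $m_t\in[0,1]$ satisfy (1), and its gain is at least $m_t-\xi-2T^{-4}$.*

*Proof.* Add a permanent zero strategy with score $0$. A *component* is a pair of a present strategy and a rate $\theta\in\{2^{-4},\dots,2^{-4-\Lambda}\}$. There are at most $T^4$ components. Each starts with weight $w=T^{-10}$, and one component of the zero strategy receives an extra weight of $1$.

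Mix the components with probabilities $p\propto\theta w$. Unlabelled sums below run over components. After seeing the scores, set

$$m=\frac{\sum p(1-2\theta)a}{\sum p(1+2\theta)},\qquad \delta=(1-2\theta)a-(1+2\theta)m,\qquad w'=w\Big(1+\frac{\theta\delta}{D}\Big).$$

Move the weight of each departing component to the zero component with the same rate. Finally, add $T^{-10}$ to every component present in the next round, where new components start from $0$.

We have $m\in[0,1]$, $|\delta|\le\frac98\max(a,m)$ and $\sum p\delta=0$. The last identity gives $\sum w'=\sum w$, so the total weight stays in $[1,2]$. It also gives

$$\sum pa-m=2\sum p\theta(a+m).\tag{5}$$

*Gain.* The multiplicative update replaces $p$ by $p'=p(1+\theta\delta/D)/Z$, where $Z=1+\sum p\theta\delta/D\ge119/128$. Hence

$$\sum(p'-p)_+\le\frac{\sum p\theta|\delta|}{DZ}\le\frac2D\sum p\theta(a+m).$$

By (5), this movement costs at most $\sum pa-m$. Departures only decrease the played vector. The final addition changes the probabilities by at most $T^4T^{-10}2^\Lambda\le2T^{-5}$ in total variation, which costs at most $2T^{-4}$. The components' rewards minus their own movement costs contribute at least $\sum pa-\xi$. Together these prove the gain bound.

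*Inequality (1).* A component present throughout $J$ begins with weight at least $T^{-10}$ and never exceeds weight $2$. Therefore

$$\sum_{t\in J}\ln(1+\theta\delta_t/D)\le\ln(2T^{10})\le8\Lambda.$$

Use $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $\delta^2\le2(a+m)$. This gives

$$(1-4\theta)a(J)-(1+4\theta)m(J)\le8D\Lambda/\theta.$$

Inequality (1) is immediate if $a(J)\le m(J)$ or $a(J)<256D\Lambda$. Otherwise, some available rate lies between $\frac12\sqrt{D\Lambda/a(J)}$ and $\sqrt{D\Lambda/a(J)}$. For this rate,

$$a(J)-m(J)\le8\theta a(J)+8D\Lambda/\theta\le\gamma\sqrt{a(J)},$$

which implies (1). ∎

There are at most $4\sigma T(\Lambda+1)<T^3$ trials, so the lemma applies in every layer. Summing its errors over the layers proves part 1 of the theorem.

### A.2 Memory

Fix a time $\tau\le T$ and consider trials that start before $\tau$. A list $G$ of trials *covers* a trial with query $q$ and start $s$ if $(s,\tau]$ can be divided into at most $|G|+1$ intervals with two properties:

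- Each interval is either unassigned, with reward $0$, or assigned to a member of $G$ that starts before its first round.
- The assigned members earn total reward at least $r(q,(s,\tau])-1$ on their intervals.

The next lemma is modeled on the covering argument of Peng and Rubinstein (2023).

**Lemma 2.** *In any list of trials, possibly with repetitions, at most $\Lambda$ members are not covered by the other members.*

*Proof.* Order the members by start, and cut time into blocks at these starts. Let $J$ be a block after the start of member $i$. Write $r_i(J)$ for its reward, and $o_i(J)$ for the largest reward of another member that has already started, or $0$ if there is none. Summing over these blocks, put

$$E_i=\sum_J(r_i(J)-o_i(J))_+,\qquad F_i=\sum_J(o_i(J)-r_i(J))_+.$$

If $i$ is not covered, then $E_i>F_i+1$.

On each block, at most one member $j$ has $r_j(J)>o_j(J)$. If $j$ comes after $i$, then $i$ has also started, and

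$$o_i(J)-r_i(J)\ge r_j(J)-r_i(J)\ge r_j(J)-o_j(J).$$

Thus $F_i\ge\sum_{j>i}E_j$. Reading the uncovered members from last to first, their values $E_i$ exceed $1,2,4,\dots$. Since $E_i\le T$, there are at most $\Lambda$ of them. ∎

Let $U_\ell(\tau)$ consist of all trials, sampled or not, that have checkpoint $\tau$ and pass every checkpoint through $\tau$ in layer $\ell$. This set is determined by the layers below $\ell$. We need two facts about it.

**(a) The sets are nested.** By (1), $\sqrt{m^\ell(J)}\ge\sqrt{m^{\ell-1}(J)}-\gamma$. Since $\kappa_{\ell+1}=\kappa_\ell+\gamma$, we have $U_{\ell+1}(\tau)\subseteq U_\ell(\tau)$.

**(b) Covered trials are eliminated.** Let $G$ be a list of $4\Lambda$ trials of $U_\ell(\tau)$ that were sampled in layer $\ell$. Each is present in mixer $\ell$ from its activation through round $\tau$. Suppose $G$ covers a trial with query $q$ and start $s$. Apply (1) on each covering interval, and then the triangle inequality in $\ell_2$:

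$$\sqrt{r(q,(s,\tau])}\le1+\sqrt{m^\ell((s,\tau])}+\gamma\sqrt{4\Lambda+1}.$$

This trial therefore lies outside $U_{\ell+1}(\tau)$.

We now use a sampling argument in the style of Clarkson (1995). Put $N=160\Lambda^2$. We show by induction that, with high probability,

$$\lambda_\ell\,\omega(U_\ell(\tau))\le N\quad\text{for every }\ell.\tag{6}$$

All trials together weigh at most $4T\sum_j2^{-j}\le8T$, and $\lambda_1\le1/T$. This proves the case $\ell=1$.

Condition on the layers below $\ell$ and assume (6) for $\ell$. If its left side is at most $N/2$, fact (a) proves the next case.

Otherwise, regard each trial as drawn a Poisson$(\lambda_\ell\omega)$ number of times, and as stored if drawn at least once. The number of draws from $U_\ell(\tau)$ is at least $N/4$, except with probability $e^{-\Omega(\Lambda^2)}$. Given this number, the draws in random order are i.i.d., with probabilities proportional to $\omega$. Form $10\Lambda$ disjoint lists of $4\Lambda$ draws.

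By Lemma 2 and exchangeability, a list fails to cover a fresh draw with probability at most $\Lambda/(4\Lambda+1)<1/4$. By Markov's inequality, each list independently has probability at least $1/2$ of covering half the weight of $U_\ell(\tau)$. Some list does so, except with probability $2^{-10\Lambda}\le T^{-10}$. Facts (a) and (b) then give

$$\omega(U_{\ell+1}(\tau))\le\omega(U_\ell(\tau))/2,$$

which completes the induction.

By (6) and a Poisson tail bound, layer $\ell$ samples at most $2N$ members of $U_\ell(\tau)$, except with probability $e^{-\Omega(\Lambda^2)}$. Now consider a trial still stored after round $t$.

- If it has reached no checkpoint, then $u>t-2^{j+3}$. The trials with $t-2^{j+3}<u\le t$ weigh at most $32(\Lambda+1)$ in total. At most $N$ of them are sampled, except with probability $e^{-\Omega(\Lambda^2)}$.
- If its latest checkpoint is $\tau=\tau_i(s)$, then it belongs to $U_\ell(\tau)$. By (2), $\tau\le t<\tau+3\cdot2^i$, and $\tau$ is a multiple of $2^i$. There are at most $3\Lambda$ such times.

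Take a union bound over layers and times. With probability at least $1-T^{-5}$, every layer always stores $O(\Lambda^3)$ trials. Each trial needs two running sums and $O(\Lambda)$ mixer weights. This proves part 3.

### A.3 Regret

Fix $q$ and $I=(t_0,t_1]$, and condition on layers $1,\dots,\Lambda$. Write $\kappa=\kappa_{\Lambda+1}=O(\sqrt D\Lambda^{3/2})$. Call an interval $J$ *cheap* if

$$\sqrt{r(q,J)}\le\sqrt{m^\Lambda(J)}+\kappa.$$

A single round is cheap. Every cheap interval satisfies $r(q,J)-m^\Lambda(J)\le2\kappa\sqrt{r(q,J)}$.

Partition $I$ into *runs*, beginning at $b=t_0$, as follows.

1. Set $(s,j)=(b+1,0)$.
2. While some $i>j$ has $\tau_i(s)\le t_1$ and $(s,\tau_i(s)]$ cheap, take the least such $i$ and replace $(s,j)$ by $(\tau_i(s),i)$.
3. Output the run $R=(b,s]$. If $s<t_1$, continue with $b=s$.

This partition is independent of the top layer's samples. A run consists of at most $\Lambda+1$ cheap intervals, so

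$$r(q,R)-m^\Lambda(R)\le2\kappa\sqrt{(\Lambda+1)\,r(q,R)}.\tag{7}$$

Let $(s,j)$ be the final pair of run $R$. Then $s$ is a multiple of $2^j$, and (2) gives $2^j\le|R|\le2^{j+2}$. Hence every $u\in R$ with $r_u(q)>0$ defines a trial $(u,q,j,s)$. Because step 2 stopped, these trials pass all their checkpoints through $t_1$ in the top layer. Their total weight $\omega_R=r(q,R)/(\sigma2^j)$ satisfies

$$\frac{r(q,R)}{\sigma|R|}\le\omega_R\le4.\tag{8}$$

The top layer has rate $1$. It samples one of these trials with probability $1-e^{-\omega_R}$, independently across runs.

Let $R_1,\dots,R_z$ be the runs through the first such success, or all the runs if there is none. Put $W=\sum_{i\le z}\omega_{R_i}$. The runs before $R_z$ have total weight greater than $x$ with probability at most $e^{-x}$, so $\mathbb EW\le5$.

Let $s^*$ be the end of $R_z$. By (7), (8) and Cauchy–Schwarz,

$$r(q,(t_0,s^*])-m^\Lambda((t_0,s^*])\le2\kappa\sqrt{\Lambda+1}\sum_{i\le z}\sqrt{\sigma\omega_{R_i}|R_i|}\le2\kappa\sqrt{(\Lambda+1)\sigma W|I|}.$$

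On $(t_0,s^*]$, inequality (1) shows that the top mixer loses at most $2\gamma\sqrt{|I|}$ to mixer $\Lambda$. If $(s^*,t_1]$ is nonempty, a trial holding $q$ is present throughout it. The top mixer then loses at most $2\gamma\sqrt{|I|}$ to $q$ on that interval. Therefore

$$\mathbb E[r(q,I)-m(I)]\le2\kappa\sqrt{5(\Lambda+1)\sigma|I|}+4\gamma\sqrt{|I|}.$$

This proves part 2. ∎

## B Proof of Theorem 1

### B.1 Rounding

We use dependent rounding on a tree (Srinivasan, 2001). Stability bounds of the following kind are known; see Naor et al. (2025). We give a proof that makes the storage explicit.

**Lemma 3.** *Using $2^H$ fixed independent uniform variables, one can map each $X\in[0,1]^{2^H}$ to a set $\mathcal S(X)$ of size at most $\lceil\|X\|_1\rceil$ such that*

$$\Pr(i\in\mathcal S(X))=X_i,\qquad \mathbb E|\mathcal S(X)\triangle\mathcal S(X')|\le(2H+1)\|X-X'\|_1.$$

*Proof.* Put the coordinates at the leaves of a binary tree, and let $X_v$ be the sum below node $v$. We assign each node a count $N_v\in\{\lfloor X_v\rfloor,\lceil X_v\rceil\}$ with mean $X_v$. The root receives $\lfloor\|X\|_1+U\rfloor$.

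Suppose the children of $v$ have fractional parts $f$ and $g$. Give them their integer parts, which leaves $k\in\{0,1,2\}$ units. If $k=2$, give each one more. If $k=1$, give the unit to the first child when $U_v<\phi$, and otherwise to the second, where

$$\phi=\frac f{f+g}\ \text{ if }f+g\le1,\qquad \phi=\frac{1-g}{2-f-g}\ \text{ otherwise}.$$

In either case the denominator equals $\Pr(k=1)$, and both children have the required means. The leaves with count $1$ form $\mathcal S(X)$.

By the triangle inequality, it suffices to prove stability when one coordinate changes by $\epsilon$ and no subtree sum passes strictly through an integer. Use common integer parts for the two vectors, allowing fractional parts equal to $1$. This does not alter the output, because a node with an integer sum receives exactly that sum.

The root counts differ by $\epsilon$ in expectation. Passing from a node to its children preserves the total absolute difference, unless both executions have $k=1$ and $U_v$ lies between their thresholds. In that event the difference grows by $2$.

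This event can occur only at the $H$ ancestors of the changed leaf. At each of them, its probability is at most $\Pr(k=1)|\phi-\phi'|\le\epsilon$. For example, if $f$ changes in the first case, this product is $g\epsilon/(f'+g)$. The other cases are symmetric. ∎

### B.2 Upper bound

We analyze a sequence of $n\le T$ rounds with a general step size $\eta$. There are $O(L\Lambda^3)$ slots, so they use $O(L\Lambda^8)$ words. Some slot overflows with probability at most $T^{-3}$, which affects the regret by $O(1)$.

**From vectors to caches.** The constraints defining $\mathcal Y$ give $X_t(q)\le1$ and $\|X_t\|_1\le L$. Give each query in the support of $X_t$ a position in a table, and reuse a position only after its value has become zero. A table of size $O(L\Lambda^7)\le T^2$ suffices, and the positions do not depend on the rounding variables.

Since $X_1=0$, total downward movement is at most total upward movement. By Lemma 3, the expected number of insertions into $\mathcal S_t$ is at most $10\Lambda\sum_t\|(X_{t+1}-X_t)_+\|_1$. The real cache loses at most one hit per insertion. Its expected savings are therefore at least $\mathbb E\sum_t\mathrm{gain}_t(X)-O(1)$.

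**The gain of $X$.** The set $\mathcal Y$ is closed under decreasing coordinates toward zero. Projecting a nonnegative vector onto it therefore increases no coordinate, and $\|(y_{t+1}-y_t)_+\|_1\le\eta d$. Write

$$X_{t+1}-X_t=\sum_ay_t(a)(x^a_{t+1}-x^a_t)+\sum_a(y_{t+1}(a)-y_t(a))x^a_{t+1}.$$

Only the slots containing $q_t$ move, and their allocations sum to at most $1$. Part 1 of Theorem 2 gives

$$\mathrm{gain}_t(X)\ge\langle y_t,g_t\rangle-D\eta d-T^{-3}.\tag{9}$$

**Representing the benchmark.** Fix an $M$-schedule $\mathcal C$. A *phase* of a bucket is a maximal interval during which the part of $\mathcal C_t$ in that bucket is constant and nonempty. Each phase begins with an insertion or a deletion, so there are at most $2M$ phases.

A given bucket contains at least $d$ members of a given $\mathcal C_t$ with probability at most $\binom Ld(L')^{-d}\le1/d!\le T^{-4}$. On a fixed set of at most $d$ queries, each $z_h$ is injective with probability at least $1/2$. All $d$ hashes fail with probability at most $T^{-4}$.

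Except with probability $O(T^{-2})$, every phase thus has at most $d$ queries and an injective hash. The exception costs $O(1)$, so fix hashes for which it does not occur.

In each phase, choose an injective $z_h$ and select the slots of the phase's queries under that hash. Let $u_t$ be the indicator vector of the slots selected in round $t$, with $u_0=0$. Then $u_t\in\mathcal Y$ and $\sum_t\|u_t-u_{t-1}\|_1\le4Md$.

There are at most $2Md$ pairs of a phase and a selected slot. The requests that these slots see during their phases form disjoint sets. Apply part 2 of Theorem 2 to each pair, on the slot's own clock. Cauchy–Schwarz gives

$$\sum_tc_t\mathbf 1(q_t\in\mathcal C_t)-\mathbb E\sum_t\langle u_t,g_t\rangle\le C\Lambda^2\sqrt D\,\sqrt{2Mdn}.\tag{10}$$

**Tracking the benchmark.** The usual projection inequality (Zinkevich, 2003) is

$$2\eta\langle u_t-y_t,g_t\rangle\le\|y_t-u_t\|_2^2-\|y_{t+1}-u_t\|_2^2+\eta^2d.$$

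Flipping one coordinate of $u_t$ changes its squared distance from a point of $\mathcal Y$ by at most $1$. Summing gives

$$\sum_t\langle u_t-y_t,g_t\rangle\le2Md/\eta+\eta dn/2.\tag{11}$$

By (9)–(11), the regret is at most

$$C\Lambda^3\big(1+\sqrt{Mn}+M/\eta+\eta n\big).\tag{12}$$

Taking $n=T$ and $\eta=\sqrt{M/T}$ proves the upper bound.

**Precision.** Real numbers are not needed. Round costs, mixer scores and mixer weights up to multiples of $T^{-20}$. Rounding a score up cannot increase the total weight, and rounding weights up preserves their floor.

Approximate the projection from below to the same precision, which preserves feasibility and the movement bound. It can be computed within the stated space by bisection on the multiplier of the capacity constraint. Given the multiplier, the problem separates into buckets of dimension $d^3$. Finally, use $O(\log T)$ bits for each random variable. Each per-round inequality changes by an inverse polynomial, and the total effect on the regret is $O(1)$.

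### B.3 Lower bound

Draw unit-cost queries uniformly from $L$ disjoint pairs. Every algorithm has at most $T/2$ expected hits.

Divide time into $k=\lfloor M/L\rfloor$ periods of nearly equal length, each of length at least $L$. In each period, let the benchmark keep the more frequent member of every pair. This is an $M$-schedule.

In a period of length $n$, the difference $Z$ between the two counts of a pair satisfies

$$\mathbb EZ^2=\nu:=n/L\ge1,\qquad \mathbb EZ^4\le3\nu^2+\nu\le4\nu^2.$$

Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt\nu/2$. The benchmark's expected hits therefore exceed $T/2$ by $\Omega(kL\sqrt{T/(kL)})=\Omega(\sqrt{MT})$. Some fixed sequence attains this regret. ∎

### B.4 Proofs of Propositions 1 and 2

For Proposition 1, run Algorithm 2 on the data with $M=L$ and output its cache at a uniformly random round. Sample $t$ is independent of $\mathcal L_t$, so the expected saving in that round is $\mathbb E\,v(\mathcal L_t)$. Divide the bound of Theorem 1 by $N$.

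For Proposition 2, select each round independently with probability $\beta=(M/T)^{1/3}$. Call the model in the selected rounds, and pass only those rounds to Algorithm 2. The cache before a round is independent of whether that round is selected. For both the learner and a fixed schedule, the expected savings on selected rounds are thus $\beta$ times those on all rounds.

Apply (12) with $\mathbb En=\beta T$ and $\eta=\sqrt{M/(\beta T)}$, and add the cost of the forced calls. The regret is at most $\beta T+C\Lambda^3\sqrt{MT/\beta}$, as required. ∎

## C Proof of Theorem 3

All terms in (4) are nonnegative, so we may complete the last epoch. This leaves at most $4T$ rounds. Fix an epoch $e$, and let $A^\star$ maximize $v$ among subsets of $A_e$ of size at most $L$. Note that $|A_e|\le2L$.

**Discovery.** Let $B$ be the best set of at most $L$ queries outside $S_e$. Let $Z_e$ be the expected excess of $\mathsf{Mux}$ during this stage, so that $\sum_eZ_e\le R_{\mathsf{mux}}$.

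The simulated algorithm does not affect its own input, so Theorem 1 applies conditionally on that input. The expected savings of $B$ are at least $n\,\mathbb Ev(B)$. Those of the simulated cache are at most $n\,\mathbb Ev(V_e\setminus S_e)+Z_e$. Hence

$$n\,\mathbb E[v(B)-v(V_e\setminus S_e)]\le Z_e+C\Lambda^3\sqrt{Ln}.$$

Sort the values in $B$ and in $V_e\setminus S_e$, padding with zeros. The first list dominates the second term by term. Their difference on any prefix is therefore at most their total difference.

Put $j=|\mathcal L^\star\setminus S_e|$. Add the best $j$ members of $V_e\setminus S_e$, or all of them if there are fewer, to $\mathcal L^\star\cap S_e$. The result is a feasible subset of $A_e$, whose value is below $v(\mathcal L^\star)$ by at most $v(B)-v(V_e\setminus S_e)$. Thus

$$n\,\mathbb E[v(\mathcal L^\star)-v(A^\star)]\le Z_e+C\Lambda^3\sqrt{Ln}.\tag{13}$$

**Selection.** This stage is the tabular rule of Zhu et al. (2023), restricted to $A_e$, with fresh statistics. After $N_{q,k}$ observations of model $k$ on $q$, with mean $\hat c_k(q)$, set

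$$w_{q,k}=\min\Big(1,\sqrt{2\ln(KT)/N_{q,k}}\Big),\qquad \underline c_k(q)=(\hat c_k(q)-w_{q,k})_+.$$

Before any observation, set $w_{q,k}=1$ and $\underline c_k(q)=0$. On a miss, choose a model attaining $\underline c(q)=\min_k\underline c_k(q)$.

The priority of $q$ is its request count times $\underline c(q)$. Admit a missed query if there is room. Otherwise, admit it if its priority exceeds the smallest cached priority, and evict that query. Only the requested query changes priority, and a hit cannot lower it. The cache therefore always maximizes total priority among sets of size at most $L$.

By Hoeffding's inequality, except with probability $O(T^{-2})$,

$$0\le c_k(q)-\underline c_k(q)\le2w_{q,k}$$

holds throughout the stage. On this event, both the excess of a miss in $A_e$ and the difference $c^\star(q_t)-\underline c(q_t)$ are at most $2w_{q_t,k_t}$. There are at most $2KL$ pairs $(q,k)$, so these widths sum to at most $C\sqrt{KLn\Lambda}$ over the misses.

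Let $\hat P$ be the empirical distribution of the stage before its round $t\ge2$. Maximality of the total priority and $0\le\underline c\le c^\star\le1$ give

$$v(A^\star)-v(\mathcal L_t)\le\sum_{q\in A_e}|\hat P(q)-P(q)|+\sum_{q\in A_e\setminus\mathcal L_t}P(q)\big(c^\star(q)-\underline c(q)\big).$$

The first sum has expectation at most $\sqrt{2L/(t-1)}$. The second is the conditional expectation of $(c^\star-\underline c)(q_t)\mathbf 1(q_t\in A_e\setminus\mathcal L_t)$, so the width bound controls its total. Therefore

$$\sum_t\mathbb E[v(A^\star)-v(\mathcal L_t)]\le C\sqrt{KLn\Lambda}.\tag{14}$$

The same bound holds for the expected excess of the tabular multiplexer.

**Summing over epochs.** Let $G_e=\sum_t\mathbb E[v(\mathcal L^\star)-v(\mathcal L_t)]$, summed over selection stage $e$. By (13) and (14),

$$G_e\le Z_e+C\Lambda^3\sqrt{KLn}.$$

Since $S_{e+1}$ is the cache at a uniformly random round, $\mathbb E[v(\mathcal L^\star)-v(S_{e+1})]=G_e/n$. The next discovery stage has $2n$ rounds and at most $L$ misses on $S_{e+1}$. It contributes at most $2G_e+L$ to the first term of (4). The initial discovery stage contributes at most $L$.

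The total expected excess is at most $R_{\mathsf{mux}}+C\sum_e\sqrt{KLn\Lambda}$. The lengths $n=2^eL$ grow geometrically, and $L\le\sqrt{Ln}$. Hence (4) gives

$$\mathsf{Regret}_{\mathsf{sel}}(T)\le3\sum_eZ_e+R_{\mathsf{mux}}+C\Lambda^3\sqrt{KLT}\le4R_{\mathsf{mux}}+C\Lambda^3\sqrt{KLT}.$$

The algorithm stores $\mathsf{Mux}$, one copy of Algorithm 2, and $O(K)$ words for each member of $A_e$. This proves the memory bound. ∎
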